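# The Price of Sequential Replay in Consolidating Random Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant that keeps a separate record of each of $N$ independent memories needs on the order of $\ln N$ bits per record to decide whether a cue calls for any of them. Superposition can reduce this to a constant number of bits per memory. We determine the cost of building such a summary when the memories are independent uniform sign vectors or standard Gaussian vectors, and a relevant cue is a noisy copy of one of them, with fixed correlation $\rho\in(0,1)$. The builder has $S$ bits of working memory and takes $pN$ unit steps along the chronological archive, adaptively and in either direction. We prove that if its summary has at most $RN$ bits, with $R\ge1$, and some gate reading the summary speaks on relevant cues at a rate $\Delta$ above its false-alarm rate, then
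$$pS\ \ge\ e^{-C_\rho R^2/\Delta^4}\,N\ln N .$$
The bound holds in every dimension, whatever the update rule, the representation and the gate. For fixed error rates, dimension at least $N^c$ and a large enough constant $R$, it is tight: the least working memory is $\Theta(N+N\ln N/p)$. In this setting a total budget of $O(N)$ bits suffices exactly when $p=\Omega(\ln N)$, whereas exact cues need only one pass. Random-access replay and the best dependence on $R$ remain open.

## 1 Introduction

A face can feel familiar well before we can say where we met its owner. A proactive assistant needs the same signal: a cheap indication that something in its past bears on the present turn, so that the archive is worth searching.

Chen and Wang [1] showed that this decision becomes harder as the store grows. Their Theorem 6 covers every gate that reads $N$ independent records, and it caps the store size by the separation of a single comparison. The independence of the records leaves one way out. An assistant can *consolidate* its memories into a joint summary in which no memory has a record of its own. Hebbian superposition does this with a constant number of bits per memory, and the gate then makes a single test.

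The standard construction is expensive while it runs. It accumulates order $N$ counters of order $\ln N$ bits and rounds them at the end. If the archive is replayed $p$ times, the counters can be computed a few at a time, and the product of replay and working memory stays at order $N\ln N$. We ask whether a better consolidation rule could avoid this cost. For example, it might use each replay to learn nonlinear features for the next, or return only to the stretches it has stored badly. For random memories, noisy cues and sequential access, no rule can. The factor $\ln N$ that consolidation removes from the summary is paid in building it.

There are three contributions.

- **Lower bound.** Every consolidator that ends with $O(N)$ bits and retains a constant advantage has $pS=\Omega(N\ln N)$ (Theorem 1). Its moves may depend on what it has read, and its computation is unrestricted.
- **Trade-off.** In dimension at least $N^c$, a Hebbian rule matches the bound for every $p$ (Proposition 2, Corollary 3). This determines the order of the replay needed for a constant total cost per memory. The results carry over to Gaussian memories (Corollary 4).
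- **Technique.** We approximate an arbitrary noise-tolerant gate by a polynomial in features with Gaussian-like tails. Each stretch of the archive is then charged for the martingale increments it contributes to those features (§4.3). This extends streaming information arguments from a prescribed output, such as a majority, to an output whose form the algorithm chooses.

## 2 Related work

**Proactive recall and filters.** The bound of [1] concerns independent records and does not charge for writing them. With exact cues, a Bloom filter [2] is a joint summary of $O(N)$ bits built in one pass, and Guo and Li [3] give the optimal static size for two-sided errors. Distance-sensitive filters accept nearby queries [4], and the lower bounds of [5, 6] concern the size of the finished filter. For exact queries, incremental construction costs a constant factor [7], or order $\ln\ln N$ bits per item if $N$ is not known in advance [8]. In our model $N$ is known, and the cost comes from noise in the cue.

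**Familiarity and consolidation.** Hebbian networks recognise a number of patterns proportional to their number of synapses [9]. Our upper bound combines majority bundling, analysed in [10], with higher-order Hebbian features [11], and we claim no new idea for it. Benna and Fusi [12] obtain nearly linear memory lifetimes from synapses with logarithmically many time scales. Replay is central to the theory of complementary learning systems [13]. These works analyse particular architectures, whereas Theorem 1 allows any use of the available bits.

**Streaming lower bounds.** The closest results concern the coin problem [14]. Braverman, Garg, Li, Wang, Woodruff and Zhang [15] show that computing the majorities of $t$ random streams of length $n$ in $k$ passes takes $\Omega(t\log n/k)$ bits. They assume $t<n^c$ for a small constant $c$, $k<\log n$, and a small constant error. Wu, Wang and Deng [16] separate working memory from output size in mean estimation. These theorems fix the quantity to be computed. A recognition memory need not compute a sum, and at $\rho=1$ hashing avoids the logarithm altogether. Lemma 7 adapts the information accounting of [14, 15] to the crossing sequences of a two-way head [17].

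**Regularity and pinning.** Polynomials whose tensors have small contractions are nearly Gaussian [18]. De and Servedio [19] and Kane [20] decompose general polynomials into regular ones. Lemma 6 is a decomposition in that spirit, with polynomial size because different summands need not be jointly regular. We also use the principle that a little conditioning removes correlations [21, 22, 23].

## 3 Consolidation as bounded-memory replay

We make three assumptions.

- **(A1) Memories and cues.** The memories $X_1,\dots,X_N$ are independent with the uniform law $\mu$ on $\{\pm1\}^d$. A *null* cue is an independent draw from $\mu$. A *positive* cue is $X_J$, for a uniform position $J$, with each coordinate flipped independently with probability $(1-\rho)/2$. Here $0<\rho<1$.
- **(A2) Replay.** A *consolidator* has a state of $S$ bits and a head on $\{1,\dots,N\}$, which starts at position $1$. In one move it reads the whole memory under the head and updates its state. It then steps left, steps right or stays. The update and the step are arbitrary functions of the time, the position, the state and that memory. It makes $pN$ moves, for an integer $p\ge1$.
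- **(A3) Summary and gate.** The *summary* $W$ is a function of the final state with at most $2^{RN}$ values. On cue $y$ the gate speaks with probability $\phi(W,y)$.

The consolidator and the gate may share free randomness. The model includes $p$ alternating sweeps, $p/2$ forward passes, nightly replay of the preceding day, and schedules that depend on the data. A jump costs its length.

Let $\alpha$ and $\beta$ be the probabilities of speaking on null and positive cues, and let $\Delta=\beta-\alpha$. A hit also requires bringing up $X_J$, so $\mathrm{Hit}\le\beta$. Conversely, a nearest-neighbour search of the archive after the gate speaks gives $\mathrm{Hit}\ge\beta-Ne^{-\rho^2d/8}$, by Hoeffding's inequality.

**Separate records.** Suppose each memory has its own record of $b$ bits, computed from that memory alone. Averaged over cues, the chi-square divergence between a relevant and an irrelevant record is at most $2^b$. Theorem 6 of [1] then gives $\Delta\le\sqrt{2^b/(4N)}$. A constant advantage therefore costs $\Omega(N\ln N)$ bits in this form.

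## 4 Theory: the price of replay

All proofs are in Appendix A.

### 4.1 A bound for every consolidator

**Theorem 1 (Every consolidator).** *For each $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. Under (A1)–(A3), for all $N\ge2$, $d\ge1$ and $R\ge1$, a positive advantage $\Delta$ requires*
$$S\ge2\Delta^2N\qquad\text{and}\qquad pS\ \ge\ \exp\!\big(-C_\rho R^2/\Delta^4\big)\,N\ln N .$$

In terms of recall, whenever $pS<N\ln N$,
$$\mathrm{Hit}\ \le\ \alpha+\left(\frac{C_\rho R^2}{\ln\big(N\ln N/(pS)\big)}\right)^{1/4}.$$
If $R$ is bounded and $pS=o(N\ln N)$, the gate is asymptotically no better than one that speaks at random. This holds even when $d$ is so large that one comparison with the original memory is essentially error-free.

### 4.2 A matching Hebbian consolidator

Algorithm 1 divides the archive into $L$ segments and keeps one rounded Hebbian trace for each.

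> **Algorithm 1** Segmented Hebbian consolidation, with $L$ segments, degree $k$ and error target $\eta$.
>
> 1. Set $n=\lceil N/L\rceil$, $h=\lceil(200n\rho^{-2k})^{1/k}\rceil$, $m=h^k$ and $g=\lceil4\ln(L/\eta)\rceil$. Divide the archive into $L$ consecutive segments of length at most $n$.
> 2. Take $g$ disjoint groups of coordinates, each made of $k$ disjoint sets of size $h$. A group has $m$ monomials $\chi$, formed by choosing one coordinate from each set.
> 3. For every segment and monomial, store $s_\chi=\operatorname{sign}\sum_i\chi(X_i)$, where the sum runs over the segment and $\operatorname{sign}0=1$. Each of $p$ sweeps computes at most $\lceil gm/p\rceil$ signs per segment, reusing its counters between segments.
> 4. On cue $y$, a group votes for a segment if $\sum_\chi s_\chi\chi(y)\ge3\sqrt m$. Speak if some segment receives more than $g/2$ votes.

**Proposition 2 (Achievability).** *Fix $\rho,\eta\in(0,1)$, $c>0$ and an integer $k>1/c$. For large $N$, $d\ge N^c$, every $p\ge1$ and $1\le L\le\lceil\ln N\rceil$, Algorithm 1 has $\alpha\le\eta$, $\beta\ge1-\eta$, and*
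$$R=O(\ln 2L),\qquad S=O\Big(N\ln(2L)\Big(1+\frac{\ln N}{pL}\Big)\Big).$$

**Corollary 3 (Trade-off).** *Fix $\rho\in(0,1)$, $c>0$ and targets $0<\alpha_0<\beta_0<1$. Require $\alpha\le\alpha_0$ and $\beta\ge\beta_0$, with $d\ge N^c$. The following hold as $N\to\infty$, uniformly in $p\ge1$.*

*(i) There is $R_0$ such that, for each fixed $R\ge R_0$, the least working memory is*
$$S=\Theta\Big(N+\frac{N\ln N}{p}\Big).$$

*(ii) If the summary may be the whole final state, the least $S/N$ is $\Omega\big(\sqrt{\ln(2+\ln N/p)}\big)$ and $O\big(\ln(2+\ln N/p)\big)$. In particular, $S=O(N)$ is attainable if and only if $p=\Omega(\ln N)$.*

**Corollary 4 (Gaussian memories).** *Theorem 1 and Corollary 3 also hold when memories and null cues are standard Gaussian vectors, and a positive cue is $\rho X_J+\sqrt{1-\rho^2}\,\xi$ for an independent standard Gaussian $\xi$.*

### 4.3 Why the bound holds

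The proof of Theorem 1 has four steps. In this outline $R$, $\rho$ and $\Delta$ are constants.

1. **Some time scale carries little information.** Cut the archive into about $\nu$ windows and record the states that cross their boundaries. There are order $\ln N$ scales for $\nu$, and they share one information budget. At some scale the record holds only $O(\nu pS/(N\ln N))$ nats about a typical memory.
2. **The gate has regular features.** Noise in the cue makes the gate's response close to a low-degree polynomial. We express this polynomial through features whose conditional expectations have Gaussian-like tails.
3. **One window moves the features little.** As the recorded states are revealed, the features form a martingale. All visits to a typical window together contribute $O(1/\nu)$ of its variance. Subtracting them changes the response at a memory in that window very little, unless the record holds order $\nu$ nats about that memory.
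4. **What remains does not recognise the window.** After the subtraction, the conditional expectation of the squared response at that memory is nearly a nonnegative martingale. It starts at the null value, so it yields no advantage.

Steps 3 and 4 force order $\nu$ nats per memory, and Step 1 then gives $pS=\Omega(N\ln N)$.

## 5 Design implications

Within the model, the results support three rules.

1. **Count construction as well as storage.** A summary of $O(N)$ bits that is built in a bounded number of passes needs as much working memory, in order of magnitude, as separate records do.
2. **Exchange replay for working memory one for one.** The trade-off of Corollary 3 continues until about $\ln N$ passes. Nonlinear features and adaptive sequential schedules can improve only its constant.
3. **Evaluate compact memories with noisy cues.** Exact cues can be served by a one-pass filter of linear size, so they do not reveal this cost.

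## 6 Limitations

The head moves along the archive. We do not prove the bound for random access at unit cost, or for passes in unrelated orders.

The dependence on $R$ is not tight. The lower bound decays as $e^{-O(R^2)}$, while the construction gains a factor $e^{-\Omega(R)}$. This is the source of the square-root gap in Corollary 3(ii).

The memories are independent and unstructured, and real histories may be more compressible. The constants in Theorem 1 are large, so it describes scaling and gives no numerical guidance at present store sizes. We report no experiments.

## References

[1] Y. Chen and X. Wang. The price of scale in proactive memory recall. arXiv:2610.34507, 2026.

[2] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.

[3] A. Guo and J. Li. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

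[4] A. Kirsch and M. Mitzenmacher. Distance-sensitive Bloom filters. *ALENEX*, 2006.

[5] M. Goswami, R. Pagh, F. Silvestri and J. Sivertsen. Distance sensitive Bloom filters without false negatives. *SODA*, 2017.

[6] D. D. Biton, S. Hahiashvili, N. Keren, G. Einziger and R. Friedman. CapCover filter: semantic approximate membership queries over embeddings. arXiv:2611.20132, 2026.

[7] S. Lovett and E. Porat. A lower bound for dynamic approximate membership data structures. *FOCS*, 2010.

[8] R. Pagh, G. Segev and U. Wieder. How to approximate a set without knowing its size in advance. *FOCS*, 2013.

[9] R. Bogacz, M. Brown and C. Giraud-Carrier. Model of familiarity discrimination in the perirhinal cortex. *J. Comput. Neurosci.*, 2001.

[10] K. Clarkson, S. Ubaru and E. Yang. Capacity analysis of vector symbolic architectures. arXiv:2301.10352, 2023.

[11] D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

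[12] M. Benna and S. Fusi. Computational principles of synaptic memory consolidation. *Nat. Neurosci.*, 2016.

[13] J. McClelland, B. McNaughton and R. O'Reilly. Why there are complementary learning systems in the hippocampus and neocortex. *Psychol. Rev.*, 1995.

[14] M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[15] M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff and J. Zhang. A new information complexity measure for multi-pass streaming with applications. *STOC*, 2024.

[16] Z. Wu, Z. Wang and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

[17] F. Hennie. One-tape, off-line Turing machine computations. *Inform. Control*, 1965.

[18] D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.

[19] A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

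[20] D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.*, 2017.

[21] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[22] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[23] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[24] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A: Proofs

### A.1 Tools

Entropy $H$ and mutual information $I$ are in nats. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|_\ell$ for the norm of $L^\ell(\mu)$. A *contraction* is a matrix of operator norm at most $1$. Besides Pinsker's inequality, we use three standard facts.

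- **(T1)** For independent $X_i$ and any $V$, $\sum_iI(X_i;V)\le I((X_i)_i;V)$.
- **(T2)** Suppose an event determined by $(X,V)$ would have probability at most $e^{-\ell}$ if $X$ and $V$ were independent. Then its probability is at most $(I(X;V)+1)/\ell$. This is data processing applied to its indicator.
- **(T3)** If $g$ has degree at most $2K$ and $\ell\ge2$, then $\|g\|_\ell\le\ell^K\|g\|_2$ [24, Chapter 9]. Hence $\mu(|g|>e\ell^K\|g\|_2)\le e^{-\ell}$.

Split the coordinates of $x$ into disjoint blocks $x^1,x^2,\dots$. For a set $A$ of blocks, let $x^A=\bigotimes_{j\in A}x^j$, an element of a tensor space $\mathcal H_A$. A tensor $y\in\mathcal H_A$ defines the polynomial $y(x)=\langle y,x^A\rangle$, whose $L^2$ norm is $|y|$. For $U\subseteq A$, let $y_U$ be $y$ written as a matrix from $\mathcal H_U$ to $\mathcal H_{A\setminus U}$.

Let $y\in\mathcal H_A$ and $z\in\mathcal H_{A'}$, with $|A|,|A'|\le K$. Expanding $x^jx^{j\top}=\mathrm{Id}+(x^jx^{j\top}-\mathrm{Id})$ on the shared blocks gives
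$$y(x)z(x)=\sum_{C\subseteq A\cap A'}\big\langle y_{A\setminus C}^\top z_{A'\setminus C},\,\Phi_C(x)\big\rangle,\qquad \Phi_C(x)=x^{A\triangle A'}\otimes\bigotimes_{j\in(A\cap A')\setminus C}(x^jx^{j\top}-\mathrm{Id}).\tag{1}$$
The factors of $\Phi_C$ are independent, and each has second-moment operator at most $2\,\mathrm{Id}$. Therefore $\|\langle V,\Phi_C\rangle\|_2\le2^{K/2}|V|$ for every matrix $V$.

Call $y\in\mathcal H_A$ *$\sigma$-flat* if $\|y_U\|_{\rm op}\le\sigma$ whenever $\emptyset\ne U\subsetneq A$. Call a matrix $G:\mathbb R^m\to\mathcal H_A$ $\sigma$-flat if $Ga$ is $\sigma$-flat for every unit vector $a$. The least such $\sigma$ is a seminorm, so conditional expectation preserves flatness.

**Lemma 5 (Concentration).** *If $z\in\mathcal H_A$ is $\sigma$-flat, $1\le|A|\le K$ and $\ell\ge4$, then $\|z(\cdot)\|_\ell\le\sqrt\ell\,\big(|z|+(2\ell)^K\sigma\big)$.*

*Proof.* Fix $j\in A$ and write $z(x)=\langle x^j,v(x)\rangle$, where $v$ depends only on the other blocks. Khintchine's inequality gives $\|z(\cdot)\|_\ell^2\le\ell\,\big\||v|^2\big\|_{\ell/2}$. The function $|v|^2$ is the sum of the terms of (1), for $y=z$, in which $j\in C$. The term $C=A$ equals $|z|^2$. Each other term has coefficient norm at most $\sigma|z|$. By (T3), $\big\||v|^2\big\|_{\ell/2}\le|z|^2+(2\ell)^K\sigma|z|$. ∎

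A *piece* of type $(A_1,\dots,A_h;m)$, where the $A_j$ partition $A$, is a tensor
$$(G_1\otimes\dots\otimes G_h)T,\qquad T\in(\mathbb R^m)^{\otimes h},$$
in which each $G_j:\mathbb R^m\to\mathcal H_{A_j}$ is an $m^{-20K}$-flat contraction. We call the $G_j$ its *features*.

**Lemma 6 (Decomposition).** *Let $r\ge2$ be an integer, $1\le|A|\le K$ and $M=r^{(100K^2)^K}$. There is a list of at most $2^{K^2}$ types, each with $r\le m\le M$, with the following property. Every $y\in\mathcal H_A$ with $|y|\le1$ is within $2^{3K^2}/r$ of a sum of pieces, one for each entry of the list, all with $|T|\le2^{K^2}$.*

*Proof.* **Flattening one feature.** Let $G:\mathbb R^m\to\mathcal H_{A'}$ be a contraction, with $A'\subseteq A$, and put $\sigma=m^{-20K}$. Let $A^-$ be $A'$ without its last block. Choose positive semidefinite matrices $Q_U$ on $\mathcal H_U$, for $\emptyset\ne U\subseteq A^-$, to minimise
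$$\operatorname{tr}(G^\top BG)+\sigma^2\sum_U\operatorname{tr}Q_U,\qquad B=\Big(\mathrm{Id}+\sum_UQ_U\Big)^{-1}.$$
An operator on $\mathcal H_U$ acts as the identity on the other blocks, but its trace and Hilbert–Schmidt norm are always taken on $\mathcal H_U$.

The minimum exists by coercivity. Comparison with $Q_U=0$ gives $\sum_U\operatorname{tr}Q_U\le m/\sigma^2$. For a unit vector $v\in\mathcal H_U$, the derivative in the direction $vv^\top$ is $\sigma^2-|(v^\top\otimes\mathrm{Id})BG|^2$, and it must be nonnegative. Every split of $A'$ has one side inside $A^-$, so $BG$ is a $\sigma$-flat contraction.

**The remainder.** For $V\subseteq A^-$ let $B^V=(\mathrm{Id}+\sum_{U\subseteq V}Q_U)^{-1}$. Define operators $B_U$ on $\mathcal H_U$ by Möbius inversion of $B^V=\sum_{U\subseteq V}B_U$. Then $B_\emptyset=1$, $\|B_U\|_{\rm op}\le2^{|U|}$, and
$$\mathrm{Id}=B-\sum_{U\ne\emptyset}B_U.\tag{2}$$
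Möbius inversion of the identities $(\mathrm{Id}+\sum_{U\subseteq V}Q_U)B^V=\mathrm{Id}$ gives $B_U+\sum_{U_1\cup U_2=U}Q_{U_1}B_{U_2}=0$ for $U\neq\emptyset$. Collecting the terms with $U_2=U$ yields
$$B_U=-B^U\sum_{U_1\cup U_2=U,\ U_2\ne U}Q_{U_1}B_{U_2}.$$
By Cauchy–Schwarz, $|Q_{U_1}B_{U_2}|\le|Q_{U_1}||B_{U_2}|$, with the left norm taken on $\mathcal H_{U_1\cup U_2}$. So the sums $s_i=\sum_{|U|\le i}|B_U|$ satisfy $s_i\le1+(m/\sigma^2)s_{i-1}$, and $|B_U|\le(1+m/\sigma^2)^K\le m^{42K^2}$.

Discard the singular values of $B_U$ below $1/r$. The remaining rank is at most $m^{86K^2}$. The range of the truncated $B_UG$ then lies in the tensor product of a subspace of $\mathcal H_U$ and a subspace of $\mathcal H_{A'\setminus U}$, each of dimension at most $m'=m^{100K^2}$.

**Recursion.** Start with $y=GT$, where $h=1$, $m=r$, $G=ye_1^\top$ and $T=e_1$. Given $(\bigotimes_jG_j)T$ with contractions $G_j$, apply (2) in each factor and expand. The term that uses $B$ in every factor is a piece.

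There are fewer than $2^{K-1}$ other terms. Truncation changes each by at most $K2^K|T|/r$. After choosing orthonormal bases of the subspaces above and padding with zero columns, each again has the form $(\bigotimes G_j')T'$. Its partition is strictly finer, its size parameter is $m'$, and $|T'|\le2^K|T|$.

Repeat the construction on these terms. The recursion has depth less than $K$ and at most $2^{K^2}$ nodes, and their types do not depend on $y$. The stated bounds follow. ∎

### A.2 Proof of Theorem 1: parameters and windows

Fix the shared randomness so that the advantage is at least $\Delta$. By Pinsker's inequality and (T1), $2\Delta^2\le H(W)/N\le S/N$. This is the first claim.

Set
$$\varepsilon=\Delta^2/50,\qquad\lambda=e^{4R/\varepsilon},\qquad K=\Big\lceil\frac{\ln\lambda}{\ln(1/\rho)}\Big\rceil,\qquad D=\lceil K^2\lambda^2\rceil .$$
Let $\Gamma=\exp(C'R^2/\varepsilon^2)$. Here $C'$ depends only on $\rho$ and is large enough that $\Gamma$ exceeds a large absolute multiple of each of
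$$\lambda,\qquad(D+1)^K2^{3K^2},\qquad K(100K^2)^K.$$
We suppose that
$$pS<\Gamma^{-30}N\ln N\tag{3}$$
and derive a contradiction.

The first claim gives $S\ge N/\Gamma$, so (3) forces $\ln N>\Gamma^{29}$. Put $r=\lceil N^{1/\Gamma}\rceil$ and take $M$ from Lemma 6. Then $p\le\ln r$, and $r$ exceeds every fixed power of $\Gamma$ used below. Every quantity of size $M^{O(K)}$ below is at most $N^{1/20}$.

Let $F(x)$ be the probability, given $W$, that the gate speaks on a noisy copy of $x$. Put $f=(1+\Delta F)/2$, which takes values in $[0,1]$. Since $\mathbb EF(X_J)-\mathbb E\int F\,d\mu\ge\Delta$,
$$\mathbb Ef(X_J)^2-\mathbb E\|f\|_2^2\ \ge\ (2\Delta^2-\Delta^2)/4=12.5\,\varepsilon.\tag{4}$$

We make two changes to the consolidator. After its last move it carries its final state to position $2N+1$, over dummy positions. Each move is split into two *ticks*, so that left steps occur only at odd ticks and right steps only at even ticks. This uses at most $3pN$ steps, $6pN$ ticks and one extra bit.

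Cut $t$ lies between positions $t$ and $t+1$. Its *message* at a tick is the state carried across it, or a blank. A *grid* consists of the cuts in one residue class modulo $n$, and it divides the positions into *windows* $(s,s+n]$. Let $\Pi$ be the record of all grid crossings, with their cuts, ticks and states.

Put $b=\lceil6/\varepsilon\rceil$. The *core* of a window is $(s+n/b,\,s+n-n/b]\cap\{1,\dots,N\}$. Let $\mathcal C$ be the union of the cores.

**Lemma 7 (A scale with little information).** *There is a grid with $\nu=N/n\in[\sqrt r,r]$ such that $I(X_{\mathcal C};\Pi)\le\Gamma^{-28}N\nu$ and the expected number of crossings is at most $6p\nu$.*

*Proof.* For cuts $s<t$, let $\Pi^v_{s,t}$ be their messages before tick $v$. Consistency with this history is a condition on the memories inside $(s,t]$ together with a separate condition on those outside. The inside and the outside are therefore independent given the history.

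The history also tells whether the head is inside. If it is, the next messages are determined by the history and the inside. Otherwise they are determined by the history and the outside.

Let $o^v$ be the outgoing message, which is the one at $t$ for even $v$ and the one at $s$ for odd $v$. Define $h^+(s,t)$ and $h^-(s,t)$ as the sums of $H(o^v\mid\Pi^v_{s,t})$ over even and odd $v$ respectively. For $t=s+n$, the chain rule gives
$$I(X_{\rm core};\Pi^\infty_{s,t})=\sum_v\Big[H(o^v\mid\Pi^v_{s,t})-H(o^v\mid\Pi^v_{s,t},X_{\rm core})\Big].$$

Let $v$ be even and $t'=t-n/b$. The history $\Pi^v_{t',t}$ and the memories outside $(t',t]$ determine both $\Pi^v_{s,t}$ and $X_{\rm core}$. Given $\Pi^v_{t',t}$, those memories are independent of $o^v$. So the subtracted entropy is at least $H(o^v\mid\Pi^v_{t',t})$. Odd ticks are symmetric.

Let $\mathcal E(n)=\sum_{s\in\mathbb Z}(h^++h^-)(s,s+n)$. Summing over $s$ gives
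$$\sum_sI(X_{\rm core};\Pi^\infty_{s,s+n})\le\mathcal E(n)-\mathcal E(n/b).$$
At each tick at most one of $2N$ cuts has a nonblank message. The entropies of these messages therefore sum to at most $S+2+\ln2N\le2S$. Hence $\mathcal E(n)\le12pNS$ for every $n$.

The interval $[N/r,N/\sqrt r]$ contains at least $\ln r/(3\ln b)$ powers of $b$. By telescoping, one of them has $\mathcal E(n)-\mathcal E(n/b)\le36pNS\ln b/\ln r$. Now average over the $n$ residue classes. For some class, the information summed over its windows is at most $72pS\nu\ln b/\ln r$, and the expected number of crossings is at most $6p\nu$.

Given $\Pi$, the windows are independent, and the law of each depends only on the messages at its two ends. The summed information therefore equals $I(X_{\mathcal C};\Pi)$, and (3) finishes the proof. ∎

Fix this grid. Let $\Pi_\tau$ be the first $\tau$ crossings, padded with blanks, for $0\le\tau\le r^2$. Write $\tau\in w$ if the head is in window $w$ just before crossing $\tau$. This event is determined by $\Pi_{\tau-1}$, and padded steps belong to no window.

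If $\Pi_{r^2}$ contains no crossing of a cut $t\ge N$, replace $W$ by a new symbol and $f$ by $0$. This has probability at most $6p/r\le\varepsilon$. Now $W$ and $f$ are functions of $\Pi_{r^2}$.

**Lemma 8 (Short advice is uninformative).** *There is a set $\mathcal A\subseteq\mathcal C$ with $|\mathcal A|\le N^{2/3}$ and the following property. Let $\mathcal F_\tau=\sigma(\Pi_\tau,X_{\mathcal A})$. For every $\tau\le r^2$ and every random variable $Z$ with $H(Z)\le N^{1/20}$, the average of $I(X_i;Z\mid\mathcal F_\tau)$ over $i\in\mathcal C\setminus\mathcal A$ is at most $N^{-1/4}$.*

*Proof.* Let $k=\lfloor N^{1/3}\rfloor$. Let $c_\tau(j)$ be the average of $I(X_{i_{j+1}};\Pi_\tau,X_{i_1},\dots,X_{i_j})$ over all orderings of $\mathcal C$. It is nondecreasing in $j$, and its sum over $j$ is $I(X_{\mathcal C};\Pi_\tau)$. Since $|\mathcal C|\ge(1-3/b)N$, Lemma 7 gives $c_\tau(k^2)\le r$. So some $j\in\{0,k,\dots,k^2-k\}$ has
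$$\sum_\tau\big(c_\tau(j+k)-c_\tau(j)\big)\le2r^3/k.$$

For a set $\mathcal A$ of size $j$, let $i$ be a uniform element and $\mathcal B$ a uniform $k$-subset of $\mathcal C\setminus\mathcal A$. Put
$$d_\tau=k^{-1}\mathbb E_{\mathcal B}I(X_{\mathcal B};\mathcal F_\tau)-\mathbb E_iI(X_i;\mathcal F_\tau).$$
This is nonnegative by (T1). By the chain rule, its average over $\mathcal A$ is at most $c_\tau(j+k)-c_\tau(j)$. Choose $\mathcal A$ with $\sum_\tau d_\tau\le2r^3/k$.

By (T1) again, $k\,\mathbb E_iI(X_i;\mathcal F_\tau,Z)\le\mathbb E_{\mathcal B}I(X_{\mathcal B};\mathcal F_\tau)+H(Z)$. Hence $\mathbb E_iI(X_i;Z\mid\mathcal F_\tau)\le d_\tau+H(Z)/k\le N^{-1/4}$. ∎

From now on $J$ is uniform on $\mathcal C\setminus\mathcal A$, which omits at most $\varepsilon N$ positions. After the two modifications, (4) and Lemma 7 give
$$\mathbb Ef(X_J)^2-\mathbb E\|f\|_2^2\ge10\varepsilon,\qquad I(X_J;J,\mathcal F_{r^2})\le2\Gamma^{-28}\nu.\tag{5}$$
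Given $\mathcal F_{\tau-1}$ the windows are still independent. So on the event $\tau\notin w$, crossing $\tau$ is conditionally independent of the memories in $w$.

### A.3 Subtracting the contribution of one window

**A polynomial in flat features.** Noise multiplies the Fourier coefficients of degree $k$ by $\rho^k$. The Fourier weight of $f$ above degree $K$ is therefore at most $\lambda^{-2}$.

Assign the coordinates at random to $D$ blocks. A monomial of degree at most $K$ uses some block twice with probability at most $K^2/D\le\lambda^{-2}$. Fix an assignment for which such monomials carry expected weight at most $\lambda^{-2}$.

The remaining monomials form at most $(D+1)^K$ tensors of norm at most $1$. Decompose each by Lemma 6, treating the constant term as a piece with $h=0$. Round each $T$ to a fixed $1/r$-net of the ball of radius $\Gamma$. The result is a polynomial $q$, determined by $W$, that is a sum of at most $\Gamma$ pieces of fixed types. It satisfies
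$$|T|\le\Gamma\ \text{ for every piece},\qquad(\mathbb E\|f-q\|_2^2)^{1/2}\le2/\lambda.\tag{6}$$

**A filtration in which the features have small covariance.** Let $\mathbf G$ be the vector of all entries of all features, so that $|\mathbf G|^2\le\Gamma KM$. Put $\delta=M^{-20K}$. We build a filtration $\mathcal G_\tau\supseteq\mathcal F_\tau$.

At step $0$, reveal $X_{\mathcal A}$ and all the tensors $T$. At step $\tau\ge1$, reveal crossing $\tau$. End each step with the following loop. While the conditional covariance of $\mathbf G$ has a unit eigenvector $v$ with eigenvalue above $\delta^2$, reveal $\langle v,\mathbf G\rangle$ rounded to the nearest multiple of $\delta$.

Each round strictly refines an atom of a finite probability space, so the loop stops. Thus
$$\operatorname{Cov}(\mathbf G\mid\mathcal G_\tau)\preceq\delta^2\,\mathrm{Id}\quad\text{for every }\tau.\tag{7}$$
Each round gives the conditional mean of $\mathbf G$ an increment of conditional variance at least $\delta^2/2$. The expected total number of rounds is therefore at most $2\Gamma KM/\delta^2$. So the tensors $T$ and the string of rounded values, with a separator after each step, have entropy $M^{O(K)}$.

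These data are the first part of a random variable $Z$, which we call the *advice*. Two more parts are added below, each of entropy $M^{O(K)}$. They are not added to the filtration. All three parts are $\mathcal F_{r^2}$-measurable, and $H(Z)\le N^{1/20}$.

**The increments of a window.** For a feature $G_j$ of a piece, and a window $w$, define
$$G_j^w=\sum_{\tau\in w}\big(\mathbb E[G_j\mid\mathcal G_\tau]-\mathbb E[G_j\mid\mathcal G_{\tau-1}]\big).$$
Put $\kappa=3r^2$. Every sum of distinct increments, with or without $\mathbb E[G_j\mid\mathcal G_0]$ added, has operator norm at most $\kappa$ and is $\kappa m^{-20K}$-flat.

Write $G_j^wT$ for the action of $G^w_j$ on the $j$th factor of $T$. The tensor $T$ is $\mathcal G_0$-measurable, and the events $\tau\in w$ are predictable. Orthogonality of martingale increments gives
$$\sum_w\mathbb E|G_j^wT|^2\le\mathbb E|G_jT|^2\le\Gamma^2.\tag{8}$$

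Set $\theta=\Gamma^4/\sqrt\nu$. Consider the projection of $\mathbb R^m$ onto the right singular vectors of $G_j^w$ with singular value at most $\theta$. Let $P_j$ be a contraction, from a fixed net, within $r^{-4}$ of this projection in operator norm. The matrices $P_j$, for all pieces and windows, are the second part of $Z$. By construction,
$$\|G_j^wP_j\|_{\rm op}\le2\theta,\qquad|T-P_jT|\le|G_j^wT|/\theta+\Gamma r^{-4}.\tag{9}$$

Define two polynomials by summing over the pieces:
$$\tilde q_w=\sum\Big(\bigotimes_jG_jP_j\Big)T,\qquad q_w^0=\sum\Big(\bigotimes_j(G_j-G_j^w)P_j\Big)T.$$
The first is determined by $(W,Z)$. The second contains none of the increments of $w$, and each of its summands has norm at most $2\Gamma$. We omit the subscript when $w$ is the window containing $J$.

Each window contains $J$ with probability at most $2/\nu$. So (8) and (9) give $(\mathbb E\|q-\tilde q\|_2^2)^{1/2}\le1/\Gamma$. Also $\|\tilde q-q^0\|_2\le4K\Gamma^2\theta\le1/\Gamma$. With (6),
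$$(\mathbb E\|f-\tilde q\|_2^2)^{1/2}\le3/\lambda,\qquad\mathbb E\|q^0\|_2^2\le\mathbb E\|f\|_2^2+\varepsilon.\tag{10}$$

**Lemma 9 (The response is preserved).** $\ \mathbb P\big(|f(X_J)-q^0(X_J)|>2\varepsilon\big)\le2\varepsilon$.

*Proof.* Fix a piece and a nonempty set $U\subseteq\{1,\dots,h\}$. Let $t_U(x)$ be the tensor obtained by contracting $T$ with $(G_jP_j)^\top x^{A_j}$ in every factor $j\notin U$. It is determined by $(J,W,Z)$, and $\int|t_U|^2d\mu\le\Gamma^2$. There are at most $\Gamma^2$ choices of a piece and a set $U$.

Call $x$ *ordinary* if $|f(x)-\tilde q(x)|\le\varepsilon$ and every $|t_U(x)|$ is at most $\Gamma^3$. By (10), an independent draw from $\mu$ fails to be ordinary with probability at most $9/(\lambda\varepsilon)^2+\Gamma^{-2}\le1/\lambda$. By (T1), $I(X_J;J,W,Z)\le3R$. So (T2) shows that $X_J$ fails to be ordinary with probability at most $(3R+1)/\ln\lambda\le\varepsilon$.

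Now fix $(J,\mathcal F_{r^2})$, let $x\sim\mu$, and put $\ell=\Gamma^{-22}\nu$. The difference $q^0-\tilde q$ is a signed sum of the terms
$$\Big\langle t_U(x),\bigotimes_{j\in U}u_j\Big\rangle,\qquad u_j=(G_j^wP_j)^\top x^{A_j}.$$
Within a term, the vectors $u_j$ are independent of each other and of $t_U(x)$, because they use disjoint blocks. Lemma 5 and (9) give, for every $a\in\mathbb R^m$,
$$\|\langle a,u_j\rangle\|_\ell\le\sqrt\ell\,\big(2\theta+(2\ell)^K\kappa r^{-20K}\big)|a|\le3\theta\sqrt\ell\,|a|=3\Gamma^{-7}|a|.$$
Apply this one factor at a time, using the triangle inequality in $L^{\ell/2}$ for the resulting sums of squares. For a fixed tensor $t$ it gives $\|\langle t,\bigotimes_{j\in U}u_j\rangle\|_\ell\le(3\Gamma^{-7})^{|U|}|t|$. Consequently
$$\big\|(q^0-\tilde q)\mathbf 1_{\rm ordinary}\big\|_\ell\le\Gamma^2\cdot\Gamma^3\cdot3\Gamma^{-7}\le\varepsilon/e.$$
The ordinary points with $|q^0-\tilde q|>\varepsilon$ thus have measure at most $e^{-\ell}$. By (5) and (T2), $X_J$ is such a point with probability at most $(2\Gamma^{-28}\nu+1)/\ell\le\varepsilon$. ∎

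### A.4 The remaining polynomial has no advantage

Fix a window $w$ and put $\Psi_\tau(x)=\mathbb E[q_w^0(x)^2\mid\mathcal G_\tau]$. For each fixed $x$ this is a nonnegative martingale. As a function of $x$ it has degree at most $2K$.

**Lemma 10 (A visit changes few coefficients).** *On the event $\tau\in w$, the polynomial $\Psi_\tau$ is within $r^{-15K}/2$ in $L^2(\mu)$ of a subspace of polynomials of degree at most $2K$. This subspace is determined by $\mathcal G_{\tau-1}$ and has dimension $M^{O(K)}$.*

*Proof.* On this event, write $G_j-G_j^w=G_j^-+G_j^+$. Here $G_j^-$ is $\mathbb E[G_j\mid\mathcal G_0]$ plus the increments before $\tau$ that are not in $w$, and $G_j^+$ is the sum of the increments after $\tau$ that are not in $w$. The first is $\mathcal G_{\tau-1}$-measurable. By predictability and (7), each column $z$ of the second satisfies
$$\mathbb E[zz^\top\mid\mathcal G_\tau]\preceq\delta^2\,\mathrm{Id}.\tag{11}$$

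Let $y\in\mathcal H_A$ be a summand of $q_w^0$, let $\sigma=m^{-20K}$, and let $U\subseteq A$. We claim there is a $\mathcal G_{\tau-1}$-measurable projection $Q$ on $\mathcal H_U$, of rank $M^{O(K)}$, such that
$$\mathbb E\big[\,|y_U(\mathrm{Id}-Q)v|^2\bigm|\mathcal G_\tau\big]^{1/2}\le r^{-16K}|v|\tag{12}$$
for every $\mathcal G_\tau$-measurable vector $v$.

Write $y=y'+y''$, where $y'$ has $G_j^-$ in place of $G_j-G_j^w$ in each factor with $A_j\cap U\ne\emptyset$. Absorb the $P_j$ into $T$. The resulting coefficients may depend on the future, but they are bounded by $\Gamma$.

By telescoping, $y''$ is a combination of at most $Km^K$ tensors $z_1\otimes\dots\otimes z_h$. Their coefficients are at most $\Gamma$ in absolute value, and $|z_i|\le\kappa$. In each of them, some $z_j$ with $A_j\cap U\ne\emptyset$ is a column of $G_j^+$. There are two cases.

- If $A_j\subseteq U$, then (11) bounds the conditional root mean square of $|(z_j^\top\otimes\mathrm{Id})v|$ by $\delta|v|\le\sigma|v|$.
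- Otherwise $U$ splits $A_j$. The corresponding matrix of $z_j$ has operator norm at most $\kappa\sigma$, by flatness.

Every other factor acts with operator norm at most $\kappa$. Therefore
$$\mathbb E\big[|y''_Uv|^2\bigm|\mathcal G_\tau\big]^{1/2}\le Km^K\Gamma\kappa^K\sigma|v|.$$

Next, $y'$ is a sum of at most $m^K$ tensors $o\otimes c$. Here $o$ is a product of columns of the $G_j^-$, over the factors that meet $U$, and $c$ lives on the other factors. Thus $o$ is $\mathcal G_{\tau-1}$-measurable, $|o|\le\kappa^K$ and $|c|\le\Gamma\kappa^K$.

Let $Q$ project onto the span of all right singular vectors of the matrices $o_U$ with singular value above $\sigma$. Its rank is at most $m^K\kappa^{2K}/\sigma^2$, and $\|y'_U(\mathrm{Id}-Q)\|_{\rm op}\le m^K\Gamma\kappa^K\sigma$. Since $m\ge r$, the bounds for $y'$ and $y''$ add up to at most $r^{-16K}$. This proves (12).

Now expand $(q_w^0)^2$ by (1). It has at most $2^K\Gamma^2$ coefficient matrices $y_U^\top z_{U'}$, where $y$ and $z$ are summands of $q^0_w$. Let $Q$ and $Q'$ be their projections from (12). For a $\mathcal G_\tau$-measurable matrix $V$ with $|V|=1$,
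$$\big|\langle V,\ y_U^\top z_{U'}-Qy_U^\top z_{U'}Q'\rangle\big|\le|z|\,|y_U(\mathrm{Id}-Q)V|+|y|\,|z_{U'}(\mathrm{Id}-Q')V^\top|.$$
By (12), applied column by column, the right side has conditional expectation at most $4\Gamma r^{-16K}$. So $\mathbb E[y_U^\top z_{U'}\mid\mathcal G_\tau]$ is within that distance of $\operatorname{range}Q\otimes\operatorname{range}Q'$.

Take the span of the corresponding polynomials over all terms. The total error is at most $2^{3K/2}\cdot4\Gamma^3r^{-16K}\le r^{-15K}/2$. ∎

**Lemma 11 (No advantage).** $\ \mathbb E\min\{q^0(X_J)^2,1\}\le\mathbb E\|q^0\|_2^2+\varepsilon$.

*Proof.* By (T3), $\|\Psi_\tau\|_2\le r$. On the event $\tau\in w$, round $\Psi_\tau$ to a net of the ball of radius $r$ in the subspace of Lemma 10. This gives $\Psi_\tau'$ with $\|\Psi'_\tau-\Psi_\tau\|_2\le r^{-15K}$. The net indices, for all steps and windows, are the third part of $Z$. On the event $\tau\notin w$, put $\Psi'_\tau=\Psi_\tau$.

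Fix $i\in w\cap(\mathcal C\setminus\mathcal A)$. On $\tau\in w$, the pair $(\mathcal G_{\tau-1},\Psi_\tau')$ is determined by $(\mathcal F_{\tau-1},Z)$. On $\tau\notin w$, it is determined by $(\mathcal F_\tau,Z)$, and crossing $\tau$ is independent of $X_i$ given $\mathcal F_{\tau-1}$. The chain rule gives
$$I(X_i;\Psi'_\tau\mid\mathcal G_{\tau-1})\le I(X_i;Z\mid\mathcal F_{\tau-1})+I(X_i;Z\mid\mathcal F_\tau).$$
By Lemma 8, the right side averages to at most $2N^{-1/4}$ when $i=J$ and $w$ is its window.

Let $X'$ have the conditional law of $X_J$ given $(J,\mathcal G_{\tau-1})$, and be conditionally independent of everything else. Write $[a]$ for the point of $[0,1]$ nearest to $a$. Pinsker's inequality gives
$$\mathbb E\big[\Psi'_\tau(X_J)\big]\le\mathbb E\big[\Psi'_\tau(X')\big]+N^{-1/8},$$
where the brackets denote this truncation.

By (T3) with $\ell=r^5$, we have $|\Psi_\tau-\Psi'_\tau|\le r^{-4}$ outside a set of measure $e^{-r^5}$. That set is determined by $(J,\mathcal G_\tau)$. By (5), both $X_J$ and $X'$ have mutual information at most $r-1$ with $(J,\mathcal G_\tau)$. By (T2), each lies in the set with probability at most $r^{-4}$.

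Put $a_\tau=\mathbb E\min\{\Psi_\tau(X_J),1\}$. Combining these estimates,
$$a_\tau\le\mathbb E\min\{\Psi_\tau(X'),1\}+4r^{-4}+N^{-1/8}\le a_{\tau-1}+4r^{-4}+N^{-1/8}.$$
The last inequality is Jensen's, since $\min\{\cdot,1\}$ is concave and $\mathbb E(\Psi_\tau(X')\mid J,\mathcal G_{\tau-1},X')=\Psi_{\tau-1}(X')$.

Finally, $X_J$ is independent of $(J,\mathcal F_0)$. Lemma 8 and Pinsker's inequality give $a_0\le\mathbb E\|q^0\|_2^2+N^{-1/8}$. Sum over the $r^2$ steps and use $\Psi_{r^2}=(q^0)^2$. The accumulated error is $4r^{-2}+(r^2+1)N^{-1/8}\le\varepsilon$. ∎

*End of the proof of Theorem 1.* If $0\le f\le1$ and $|f-q^0|\le2\varepsilon$, then $f^2\le\min\{(q^0)^2,1\}+4\varepsilon$. Lemmas 9 and 11 and (10) therefore give
$$\mathbb Ef(X_J)^2\le\mathbb E\min\{q^0(X_J)^2,1\}+6\varepsilon\le\mathbb E\|f\|_2^2+8\varepsilon.$$
This contradicts (5). Hence $pS\ge\Gamma^{-30}N\ln N$, and $\ln\Gamma=O_\rho(R^2/\Delta^4)$. ∎

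### A.5 The construction and the corollaries

*Proof of Proposition 2.* The algorithm uses $gkh=O(N^{1/k}\ln 2L)$ coordinates, which is at most $d$ for large $N$. It stores $Lgm=O(N\ln2L)$ signs. It also keeps $\lceil gm/p\rceil$ counters of $O(\ln N)$ bits. This gives the bounds on $R$ and $S$.

For a null cue, condition on the summary. Distinct monomials are orthonormal, so a group's sum has mean $0$ and variance $m$. The group votes with probability at most $1/9$.

For a positive cue, condition on $J$ and consider its segment, of length $n'\le n$. Let $a=\mathbb E|\xi_1+\dots+\xi_{n'}|/n'$ for independent uniform signs $\xi_i$. Khintchine's inequality gives $a\ge(2n)^{-1/2}$. The variables $s_\chi\chi(X_J)$ are pairwise independent with mean $a$, and they are independent of the flips.

A group's sum therefore has mean $ma\rho^k\ge10\sqrt m$. Terms with disjoint monomials are uncorrelated. At most a fraction $k/h$ of the pairs overlap, and two distinct terms have covariance at most $a^2$. The variance is thus at most $m+km^2a^2/h$. By Chebyshev's inequality, the group fails to vote with probability at most
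$$\frac{0.01+k\rho^{-2k}/h}{0.49},$$
which is at most $1/9$ for large $N$.

In both cases the groups are independent, because they use disjoint coordinates. By Hoeffding's inequality their majority errs with probability at most $e^{-g/4}\le\eta/L$. A union bound over the segments finishes the proof. ∎

*Proof of Corollary 3.* Take $\eta=\min\{\alpha_0,1-\beta_0\}$. Part (i) follows from Theorem 1 and from Proposition 2 with $L=1$.

For the upper bound in (ii), take $L=\lceil\ln N/p\rceil$. For the lower bound, apply Theorem 1 with $R=\max\{1,S/N\}$. It gives $\ln N/p\le Re^{O(R^2)}$, so $R=\Omega(\sqrt{\ln(2+\ln N/p)})$. The bound $S\ge2\Delta^2N$ gives $S/N=\Omega(R)$. ∎

*Proof of Corollary 4.* Taking signs of coordinates turns the Gaussian model into (A1) with correlation $(2/\pi)\arcsin\rho$. This gives the upper bounds.

For the lower bounds, start from (A1) in dimension $dk$ and divide the coordinates into $d$ groups of size $k$. In each memory and in the cue, replace each group by its sum plus an independent uniform variable on $[-1,1]$, all divided by $\sqrt k$. The uniform variables are part of the shared randomness, so a memory has the same value each time it is read.

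By the bivariate lattice local limit theorem and Scheffé's lemma, the joint law of the memories and the cue converges in total variation to the Gaussian model as $k\to\infty$. A Gaussian consolidator therefore gives consolidators for (A1) with the same $p$, $S$ and $R$, whose advantages tend to $\Delta$. The bounds of Theorem 1 do not depend on the dimension, so they pass to the limit. ∎
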